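# Regularized online Markov decision processes with logarithmic regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *regularized online Markov decision process* (MDP), the agent pays an arbitrarily changing loss plus $\kappa$ times the Kullback–Leibler (KL) divergence of its policy from a reference policy. Polylogarithmic regret is known when the loss is fixed, and for a special class of problems with known dynamics and fully observed losses. We show that it is also attainable with adversarial losses, unknown transitions and bandit feedback. For entropy regularization with $\kappa\le 1/\ln|A|$, a model-free policy iteration algorithm has regret $O(H^3|S||A|\kappa^{-1}\ln T)$ over $T$ episodes of length $H$. A lower bound shows that, for large $T$, this is optimal up to a factor of order $H$. We also obtain regret of order $\ln^4T$ in ergodic MDPs without resets.

## 1 Introduction

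A common variant of the *Markov decision process* (MDP) charges the agent for deviating from a reference policy, as measured by the KL divergence. A uniform reference gives maximum entropy reinforcement learning. A pretrained reference gives the objective used to fine-tune language models.

In the *online MDP* of Even-Dar et al. (2009), the loss changes arbitrarily over time, and the agent is judged by its *regret* against the best fixed policy. Without regularization, the optimal regret grows as $\sqrt T$. The KL term adds curvature, so one may hope for $\ln T$ instead.

Guan et al. (2014) studied this question for linearly solvable MDPs and obtained regret $O(T^{3/4+\epsilon})$. Neu and Gómez (2017) improved the rate to $O(\ln^2T)$. However, their agent knows the dynamics, chooses the distribution of the next state directly, and sees every loss function in full.

For unknown dynamics, Zhao et al. (2025) proved logarithmic-type regret bounds for the KL-regularized objective. Their analysis uses the fact that an estimation error has only a second-order effect near the optimum. This requires a fixed loss, since a policy that is optimal for past losses need not be nearly optimal for the next one.

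Changing losses, unknown dynamics and bandit feedback were treated together by Jin et al. (2020). Recent work has reduced the regret in that setting to $\sqrt{|S||A|T}$, up to horizon and logarithmic factors (Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). These results concern the unregularized objective. To our knowledge, it has remained open whether regularization permits logarithmic regret in this setting.

This paper answers the question positively, with optimal dependence on $T$, $\kappa$, $|S|$ and $|A|$. We start from the OMDP-PI algorithm of Ma, Zhang and Sugiyama (2015). It averages policy evaluations with step size $1/t$ and passes the average to a Gibbs policy of fixed temperature, so the policy moves by only $O(1/t)$ per round. Ma et al. use this slow movement to control the state distribution of a known MDP.

We use it for estimation. Whatever the transitions are, every visiting probability changes by a factor $1\pm O(1/t)$ per round. Consequently, the agent never needs to estimate these probabilities. It can keep the last value observed at each state-action pair and let that value fade at the same rate.

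Section 2 defines the problem. Section 3 presents the algorithm, its regret bound and the lower bound. Section 4 treats MDPs without resets. Section 5 relates the results to earlier methods, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Problem definition and preliminaries

This section specifies the learning protocol and collects three elementary facts.

### 2.1 Regularized online Markov decision process

An instance consists of the following.

- A finite state space $S$, partitioned into layers $S_1=\{s_1\},S_2,\dots,S_H$. Thus $|S|$ counts the states of all layers.
- A finite action space $A$ with $|A|\ge2$.
- Transition probabilities $p(s'|s,a)$ from each layer to the next, which are unknown to the agent. The last layer leads to a terminal state.
- Loss functions $\ell_1,\dots,\ell_T:S\times A\to[0,1]$, chosen arbitrarily before the interaction.
- A known reference policy $\mu$ with full support, and a known weight $\kappa>0$.

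In episode $t$, the agent selects a policy $\pi_t(a|s)$ and follows it from $s_1$. It observes only its trajectory $(s_h,a_h)_{h\le H}$ and the losses $\ell_t(s_h,a_h)$.

For a policy $\pi$, a table $X:S\times A\to\mathbb R$ and a function $V:S\to\mathbb R$, we write

$$
\psi_\pi(s)=\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big),\qquad
\langle\pi,X\rangle(s)=\sum_a\pi(a|s)X(s,a),\qquad
(pV)(s,a)=\sum_{s'}p(s'|s,a)V(s').
$$

Every $V$ is zero at the terminal state. Let $d_\pi(s)$ be the probability that $\pi$ visits $s$, and let $d_\pi(s,a)=d_\pi(s)\pi(a|s)$. The cost of $\pi$ in episode $t$ is

$$
J_t(\pi)=\sum_s d_\pi(s)\big(\langle\pi,\ell_t\rangle+\kappa\psi_\pi\big)(s).
$$

The regret is

$$
L(T)=\mathbb E\sum_{t=1}^TJ_t(\pi_t)-\sum_{t=1}^TJ_t(\pi^*),\qquad \pi^*\in\arg\min_\pi\sum_{t=1}^TJ_t(\pi).
$$

We set $\Lambda=\max_{s,a}\ln(1/\mu(a|s))$ and $\lambda=1+\kappa\Lambda$. Then $0\le\psi_\pi\le\Lambda$, so one step costs between $0$ and $\lambda$. For a uniform reference, $\Lambda=\ln|A|$.

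### 2.2 Preliminaries

The *Gibbs improvement operator* maps a table $X$ to the policy

$$
\Gamma(X)(a|s)=\frac{\mu(a|s)e^{-X(s,a)/\kappa}}{\sum_b\mu(b|s)e^{-X(s,b)/\kappa}}.
$$

Substituting this definition into the KL divergence gives

$$
\big(\langle\pi,X\rangle+\kappa\psi_\pi\big)(s)=\kappa\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\Gamma(X)(\cdot|s)\big)-\kappa\ln\sum_b\mu(b|s)e^{-X(s,b)/\kappa}.\tag{1}
$$

In particular, $\Gamma(X)$ minimizes the left-hand side at every state.

By bounding the numerator and the denominator of $\Gamma$ separately, we also have

$$
\big|\ln\Gamma(X)(a|s)-\ln\Gamma(X')(a|s)\big|\le\frac2\kappa\|X-X'\|_\infty.\tag{2}
$$

Finally, telescoping $V$ along a trajectory shows that, for every $\pi$ and $V$,

$$
J_t(\pi)-V(s_1)=\sum_sd_\pi(s)\big(\langle\pi,\ell_t+pV\rangle+\kappa\psi_\pi-V\big)(s).\tag{3}
$$

## 3 Regularized online MDPs with policy iteration

Our method keeps the averaging and improvement steps of OMDP-PI. It replaces exact policy evaluation, which needs the model and the whole loss function, by a table of fading observations.

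### 3.1 Algorithm

Fix an offset $t_0\ge0$. The main result uses $t_0=0$. Define

$$
U=1+\lambda(H-1),\qquad \gamma_t=\frac1{t+t_0},\qquad \beta_t=\frac{2HU\gamma_{t+1}}{\kappa}.
$$

*Fading policy iteration* (FPI) runs as follows.

- Set $X_1=\bar X_0=0$.
- For $t=1,2,\dots$
  1. Average the evaluations: $\bar X_t=(1-\gamma_t)\bar X_{t-1}+\gamma_tX_t$.
  2. Set $\pi_t=\Gamma(\bar X_t)$ and $V_t=\langle\pi_t,X_t\rangle+\kappa\psi_{\pi_t}$.
  3. Run $\pi_t$ for one episode.
  4. On the visited pairs, set $Y_t(s_h,a_h)=\ell_t(s_h,a_h)+V_t(s_{h+1})$. On all other pairs, set $Y_t(s,a)=X_t(s,a)$.
  5. Fade the whole table: $X_{t+1}=e^{-\beta_t}Y_t$.

Step 1 gives $\bar X_t=\gamma_t\sum_{k\le t}X_k$. An episode takes $O(|S||A|)$ time and memory, and with $t_0=0$ the algorithm does not need to know $T$.

To see the role of Step 5, suppose that a pair is visited with constant probability $d$, its observations have constant mean $Q$, and the fading rate $\beta$ is constant. The mean of its table entry then tends to

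$$
\frac{d}{d+e^\beta-1}\,Q.
$$

Thus frequently visited pairs are evaluated almost correctly and rarely visited pairs are evaluated optimistically, although $d$ is never computed.

### 3.2 Regret analysis

The following theorem needs no assumption on the transitions.

**Theorem 1.** *For every instance and every $T\ge1$, FPI satisfies*

$$
L(T)\le\frac{2HU^2|S||A|}{\kappa}\ln\frac{T+t_0}{1+t_0}+U|S||A|+\kappa t_0H\Lambda.
$$

*In particular, for $t_0=0$,*

$$
L(T)\le\frac{2\lambda^2H^3|S||A|}{\kappa}\ln T+\lambda H|S||A|.
$$

**Remark.** We have $\lambda\le2$ whenever $\kappa\le1/\Lambda$. The bound also remains useful as $\kappa\to0$. Choosing $\kappa t_0=U\sqrt{2|S||A|T/\Lambda}$ and using $\ln(1+x)\le x$ gives

$$
L(T)\le2HU\sqrt{2\Lambda|S||A|T}+U|S||A|.
$$

For the proof, write $d_t=d_{\pi_t}$, $d^*=d_{\pi^*}$ and $Q_t=\ell_t+pV_t$. We apply (3) with $V=V_t$ to both $\pi_t$ and $\pi^*$, and subtract. This splits the regret into three terms:

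$$
\begin{aligned}
L(T)={}&\sum_{s,a}\mathbb E\sum_{t=1}^Td_t(s,a)\,(Q_t-X_t)(s,a)\\
&+\sum_sd^*(s)\,\mathbb E\sum_{t=1}^T\big(\langle\pi_t-\pi^*,X_t\rangle+\kappa\psi_{\pi_t}-\kappa\psi_{\pi^*}\big)(s)\\
&+\sum_{s,a}d^*(s,a)\,\mathbb E\sum_{t=1}^T(X_t-Q_t)(s,a).
\end{aligned}\tag{4}
$$

The first and third terms are the evaluation errors along the paths of the agent and of the comparator. The second is the regret of the improvement step.

We use four lemmas, proved in Appendices A–D. The first expresses the slow movement produced by averaging.

**Lemma 2.** *All entries of $X_t$, $Y_t$ and $\bar X_t$ lie in $[0,U]$. Moreover, on every sample path and for every $(s,a)$,*

$$
d_{t+1}(s,a)\ge e^{-\beta_t}d_t(s,a).
$$

The first term in (4) is bounded through the total amount of fading.

**Lemma 3.** *For every $(s,a)$,*

$$
\mathbb E\sum_{t=1}^Td_t(s,a)\,(Q_t-X_t)(s,a)\le U\Big(1+\sum_{t=1}^{T-1}\beta_t\Big).
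$$

The second term is nonpositive when $t_0=0$, because $X_t$ is available before episode $t$.

**Lemma 4.** *Let $X_1,\dots,X_T$ be arbitrary tables and let $\pi_t=\Gamma(\gamma_t\sum_{k\le t}X_k)$. For every policy $\pi$ and state $s$,*

$$
\sum_{t=1}^T\big(\langle\pi_t-\pi,X_t\rangle+\kappa\psi_{\pi_t}-\kappa\psi_\pi\big)(s)\le\kappa t_0\Lambda.
$$

The third term is the main difficulty, since the comparator may use pairs that the agent almost never visits. However, the table fades at least as fast as any visiting probability can fall. This makes it optimistic on average at every such pair.

**Lemma 5.** *For every $(s,a)$ with $d^*(s,a)>0$,*

$$
\mathbb E\sum_{t=1}^T(X_t-Q_t)(s,a)\le0.
$$

We insert Lemmas 3–5 into (4). Since $\sum_sd^*(s)=H$ and $\sum_{t=2}^T\gamma_t\le\ln\frac{T+t_0}{1+t_0}$, Theorem 1 follows. ∎

### 3.3 Lower bound

The next theorem, proved in Appendix E, holds even when the loss is fixed and known.

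**Theorem 6.** *Let $H\ge3$, $|S|\ge4H$ and $0<\kappa\le1$, and let $\mu$ be uniform. For every algorithm and every $T$, there is an instance on which*

$$
L(T)\ge\frac{H^2|S||A|}{5400\,\kappa}\,\ln\Big(1+\frac{\kappa^2T}{27H^2|S||A|}\Big).
$$

Suppose in addition that $\kappa\le1/\ln|A|$ and $T\ge(27H^2|S||A|/\kappa^2)^2$. Theorems 1 and 6 then place the minimax regret between

$$
\Omega\Big(\frac{H^2|S||A|\ln T}{\kappa}\Big)\quad\text{and}\quad O\Big(\frac{H^3|S||A|\ln T}{\kappa}\Big).
$$

In this regime, adversarial losses with bandit feedback increase the minimax regret by at most a factor of order $H$ over a fixed known loss.

## 4 Regularized online MDPs without resets

We now carry the method over to a single unbroken trajectory, as in the original online MDP model. The state space is no longer layered, and $t$ counts steps.

Starting from a fixed state $s_1$, the agent draws $a_t\sim\pi_t(\cdot|s_t)$ and pays

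$$
C_t=\ell_t(s_t,a_t)+\kappa\psi_{\pi_t}(s_t).
$$

It observes only $\ell_t(s_t,a_t)$ and the next state, and it does not know $p$. The regret $L(T)$ is $\mathbb E\sum_{t\le T}C_t$ minus the expected cost of the best stationary policy started at $s_1$.

Let $P^\pi$ be the state transition matrix of $\pi$. We adopt the two assumptions that Neu et al. (2014) used for bandit feedback with known transitions.

**Assumption 1.** *There is a known $\tau\ge1$ such that $\|(\nu-\nu')P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all policies $\pi$ and state distributions $\nu,\nu'$.*

**Assumption 2.** *There is $\zeta>0$ such that the stationary distribution of every policy gives each state probability at least $\zeta$.*

Define

$$
N=\lceil\tau\ln T\rceil+1,\qquad W=\lambda N,\qquad \eta_t=\frac{4NW}{\kappa t},\qquad \beta_t=2|S|\eta_t.
$$

The algorithm now stores $N$-step returns. It delays their use so that the chain has time to mix.

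- Set $\bar X_0=0$, and set $X_t=0$ for all integers $t\le2N$.
- At step $t$, compute $\bar X_t=(1-1/t)\bar X_{t-1}+X_{t-N}/t$ and act with $\pi_t=\Gamma(\bar X_t)$.
- Once $G_t=\ell_t(s_t,a_t)+C_{t+1}+\dots+C_{t+N-1}$ has been observed, let $Y_t$ be $X_t$ with its $(s_t,a_t)$ entry replaced by $G_t$. Set $X_{t+2N}=e^{-\beta_t}Y_t$.

**Theorem 7.** *Under Assumptions 1 and 2, for $T\ge3$ this algorithm satisfies*

$$
L(T)\le\frac{32\lambda^2N^3(|S||A|+\tau)(1+\ln T)}{\kappa\zeta}.
$$

The regret is therefore $O(\ln^4T)$, and the algorithm does not need to know $\zeta$. The proof is in Appendix F.

## 5 Comparison with previous works

- **Policy iteration with averaged values** (Even-Dar et al., 2009; Ma et al., 2015). Running one learner per state is due to Even-Dar et al. We take from Ma et al. the combination of $1/t$ averaging with a fixed Gibbs operator, and the resulting slow movement of the policy. Their setting has known transitions, full information and an unregularized objective. Their bound is sublinear when a contraction constant is below one. We do not use that bound or need such a condition, because the KL term makes the Gibbs policy an exact minimizer in (1).

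- **Online KL control** (Guan et al., 2014; Neu and Gómez, 2017). These methods solve a known linearly solvable MDP for the average observed cost. FPI handles general stochastic transitions without a model and with bandit feedback. Their ergodicity assumptions differ from those of Theorem 7, so neither setting contains the other.

- **Methods for a fixed regularized objective** (Tiapkin et al., 2023; Zhao et al., 2025; Ji et al., 2026). These works establish fast rates in stochastic environments. For stochastic bandits, Ji et al. give a high-probability upper bound $\tilde O(|A|\kappa^{-1}\ln^2T)$ and a lower bound $\Omega(|A|\kappa^{-1}\ln T)$. Theorem 6 is an MDP counterpart of the latter. For $H=1$, Theorem 1 gives expected regret at most $2|A|\kappa^{-1}\ln T+|A|$ against adversarial losses. Zhao et al. allow general function approximation, whereas our results are tabular.

- **Methods for unregularized adversarial MDPs** (Jin et al., 2020; Kulkarni et al., 2026; Levy et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). Their guarantees are of order $\sqrt T$, and we claim no improvement for the unregularized objective. Kulkarni et al. use feedback delays, and Levy et al. use model-free self-normalized policy optimization. These devices may be related to our fading table, for which we make no priority claim. Our contribution is the logarithmic rate for the regularized objective.

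- **Loss estimators** (Neu and Bartók, 2013; Kocák et al., 2014). Holding an observation until the next visit weights it by a waiting time, as in the geometric resampling of Neu and Bartók. Fading produces the same kind of bias as the implicit exploration of Kocák et al. It also resembles the recency bonus of Sutton (1990).

## 6 Conclusion and future work

We have shown that KL regularization gives logarithmic regret in episodic MDPs with adversarial losses, unknown transitions and bandit feedback. The dependence on $T$, $\kappa$, $|S|$ and $|A|$ is optimal in the regime of Section 3.3. The same method gives polylogarithmic regret in ergodic MDPs without resets.

A factor $H$ remains between Theorems 1 and 6. We also do not know whether Assumption 2 and the extra logarithms can be removed from Theorem 7. High-probability bounds and function approximation are further open directions.

# Appendix

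## A Proof of Lemma 2

We show by induction on $t$ that $0\le X_t\le1+\lambda(H-h)$ on layer $h$. This holds for $t=1$. If it holds for $t$, then $0\le V_t\le\lambda(H-h)$ on layer $h+1$. Hence $0\le Y_t\le1+\lambda(H-h)$ on layer $h$, and fading preserves this range. Therefore $X_t$, $Y_t$ and $\bar X_t$ take values in $[0,U]$.

It follows that

$$
\|\bar X_{t+1}-\bar X_t\|_\infty=\gamma_{t+1}\|X_{t+1}-\bar X_t\|_\infty\le U\gamma_{t+1}.
$$

By (2), $\pi_{t+1}(a|s)\ge e^{-\beta_t/H}\pi_t(a|s)$ for every pair.

The probability $d_\pi(s,a)$ is a sum over the paths ending in $(s,a)$. Each summand is a product of transition probabilities and at most $H$ policy probabilities. Replacing $\pi_t$ by $\pi_{t+1}$ therefore multiplies each summand by at least $e^{-\beta_t}$. ∎

## B Proof of Lemma 3

Fix $(s,a)$ and omit it from the notation. Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes, which determine $X_t$, $\pi_t$, $V_t$, $Q_t$ and $d_t$.

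The pair is visited with probability $d_t$. Given a visit, its new entry has mean $Q_t$. Thus

$$
\mathbb E_t[Y_t-X_t]=d_t(Q_t-X_t).\tag{5}
$$

Since $X_1=0$ and $X_{t+1}=e^{-\beta_t}Y_t$, we have

$$
\sum_{t=1}^T(Y_t-X_t)=Y_T+\sum_{t=1}^{T-1}(1-e^{-\beta_t})Y_t\le U\Big(1+\sum_{t=1}^{T-1}\beta_t\Big).
$$

Taking expectations and using (5) proves the lemma. ∎

## C Proof of Lemma 4

We use the be-the-leader argument (Kalai and Vempala, 2005). Fix $s$ and define

$$
F_t(\pi)=\Big(\sum_{k=1}^t\langle\pi,X_k\rangle+\kappa(t+t_0)\psi_\pi\Big)(s).
$$

By (1), $\pi_t$ minimizes $F_t$ for $t\ge1$. Hence

$$
\big(\langle\pi_t,X_t\rangle+\kappa\psi_{\pi_t}\big)(s)=F_t(\pi_t)-F_{t-1}(\pi_t)\le\min F_t-\min F_{t-1}.
$$

Because $\min F_0=0$, the sum of the left-hand side over $t\le T$ is at most $F_T(\pi)$. Subtracting $\sum_{t\le T}(\langle\pi,X_t\rangle+\kappa\psi_\pi)(s)$ from $F_T(\pi)$ leaves $\kappa t_0\psi_\pi(s)\le\kappa t_0\Lambda$. ∎

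## D Proof of Lemma 5

Fix $(s,a)$ with $d^*(s,a)>0$ and omit it from the notation. Every $\pi_t$ has full support, so $d_t>0$. Define $Z_t=X_t/d_t\ge0$. There are finitely many histories of each length, so $Z_t$ is integrable.

Lemma 2 and $Y_t\ge0$ give, on every sample path,

$$
Z_{t+1}=\frac{e^{-\beta_t}Y_t}{d_{t+1}}\le\frac{Y_t}{d_t}=Z_t+\frac{Y_t-X_t}{d_t}.
$$

By (5), $\mathbb E_tZ_{t+1}\le Z_t+Q_t-X_t$. Since $Z_1=0$, summation yields

$$
0\le\mathbb EZ_{T+1}\le\mathbb E\sum_{t=1}^T(Q_t-X_t).\qquad∎
$$

## E Proof of Theorem 6

We use the van Trees inequality (Gill and Levit, 1995). Let a scalar $\theta$ have a continuously differentiable prior density on a compact interval. Suppose that the density vanishes at both endpoints and has finite Fisher information $I_0$. Let the data have a likelihood that is continuously differentiable in $\theta$, with a mean-zero score and Fisher information $I(\theta)$. Then, for every continuously differentiable $f$ and every estimator $\hat f$,

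$$
\mathbb E(\hat f-f(\theta))^2\ge\frac{(\mathbb Ef'(\theta))^2}{\mathbb EI(\theta)+I_0}.\tag{6}
$$

**The instances.** Put $D=H-2$ and $n=|S|-1-2D$. Then $H/3\le D\le H$ and $|S|/2\le n\le|S|$.

The second layer has $n$ states, and every action at $s_1$ leads to a uniformly random one. Each later layer has one good and one bad state. Good states lead to good states, and bad states lead to bad states. The loss is $1$ in bad states and $0$ elsewhere. In state $i\in S_2$, action $a$ leads to the bad state with probability $\theta_{ia}$ and to the good state otherwise.

Actions outside $S_2$ affect only the KL cost. Hence the optimal policy is uniform there, and on $S_2$ it satisfies $\pi^*(a|i)\propto e^{-D\theta_{ia}/\kappa}$. Using (1) and the inequality $\mathrm{KL}(u\|v)\ge\sum_a(\sqrt{u_a}-\sqrt{v_a})^2$, we get

$$
J_t(\pi_t)-J_t(\pi^*)\ge\frac\kappa n\sum_{i,a}\Big(\sqrt{\pi_t(a|i)}-\sqrt{\pi^*(a|i)}\Big)^2.\tag{7}
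$$

**The prior.** Let $\Delta=\kappa/(4D)\le1/4$ and $\theta_{ia}=1/2+\Delta x_{ia}$. The $x_{ia}$ are independent, with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Each $\theta_{ia}$ then has prior information

$$
I_0=10/\Delta^2=160D^2/\kappa^2.
$$

At any state $i$, the exponents $D\theta_{ia}/\kappa$ differ by at most $1/2$. Thus $\pi^*(a|i)\ge e^{-1/2}/|A|$ and $1-\pi^*(a|i)\ge1/(1+e^{1/2})$. It follows that

$$
-\frac{\partial\sqrt{\pi^*(a|i)}}{\partial\theta_{ia}}=\frac D{2\kappa}\sqrt{\pi^*(a|i)}\,\big(1-\pi^*(a|i)\big)\ge\frac{D}{\kappa\sqrt{50|A|}}.
$$

**The information.** Let $n_t(i,a)$ count the visits to $(i,a)$ before episode $t$. The score of the history with respect to $\theta_{ia}$ is a martingale with one increment per visit. Each increment has conditional variance $1/(\theta_{ia}(1-\theta_{ia}))\le6$. The Fisher information is therefore at most $6\,\mathbb E_\theta n_t(i,a)$.

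We apply (6) to $\theta_{ia}$ with the other parameters fixed. Averaging over those parameters with Jensen's inequality gives

$$
\mathbb E\Big(\sqrt{\pi_t(a|i)}-\sqrt{\pi^*(a|i)}\Big)^2\ge\frac{D^2}{50\kappa^2|A|}\cdot\frac1{6\,\mathbb En_t(i,a)+I_0}.
$$

We insert this into (7). Since $\sum_{i,a}n_t(i,a)=t-1$, another use of Jensen's inequality yields

$$
\mathbb E\big[J_t(\pi_t)-J_t(\pi^*)\big]\ge\frac{D^2}{50\kappa}\cdot\frac1{6(t-1)/(n|A|)+160D^2/\kappa^2}.
$$

Comparing the sum over $t\le T$ with an integral shows that the regret, averaged over the prior, is at least

$$
\frac{D^2n|A|}{300\kappa}\ln\Big(1+\frac{6\kappa^2T}{160D^2n|A|}\Big).
$$

Some instance has at least this regret. The bounds on $D$ and $n$ give the theorem. ∎

## F Proof of Theorem 7

For the analysis, set $\ell_t=0$ for $t>T$ and let the algorithm continue. In this appendix, $d_t$ and $d^*$ denote the stationary state distributions of $\pi_t$ and of the comparator $\pi^*$. We write $P_t=P^{\pi_t}$. All tables take values in $[0,W]$.

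Put $B=4NW(1+\ln T)/\kappa$. Since $N\ge\tau+1\ge2$ and $\Lambda\ge\ln2$, we have $W\ge\kappa$. Therefore

$$
\sum_{t=1}^T\eta_t\le B,\qquad 2\le N\le B,\qquad \eta_t\ge1\ \text{ for }t\le N.
$$

Let $\mathcal F_t=\sigma(s_1,a_1,\dots,a_{t-1},s_t)$, taken to be trivial for $t\le1$. By induction, $G_t$ is $\mathcal F_{t+N}$-measurable, $X_t$ is $\mathcal F_{t-N}$-measurable, and $\pi_t$ is $\mathcal F_{t-2N}$-measurable. Thus $\mathcal F_{t-N}$ determines every policy up to time $t+N$. Conditionally on $\mathcal F_{t-N}$, the trajectory up to that time is a Markov chain driven by these policies. Define

$$
q_t(s)=\Pr(s_t=s\mid\mathcal F_{t-N}).
$$

**Proposition 8.** *Let $\epsilon_t=2\tau\eta_t+1/T$. For all $t,k\ge1$ with $|k-t|\le2N$ and all $(s,a)$,*

$$
\Big|\ln\frac{\pi_k(a|s)}{\pi_t(a|s)}\Big|\le\eta_t,\qquad
\Big|\ln\frac{d_k(s)}{d_t(s)}\Big|\le2(|S|-1)\eta_t,\qquad
|q_t(s)-d_t(s)|\le\epsilon_t.
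$$

*Proof.* The running averages satisfy $\|\bar X_k-\bar X_t\|_\infty\le W|k-t|/\max(k,t)$. The first claim follows from (2).

The chains are irreducible by Assumptions 1 and 2. For an irreducible chain, the Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that the stationary probability of $s$ is proportional to a sum over the spanning trees directed towards $s$. Each tree contributes the product of the transition probabilities on its $|S|-1$ edges. Corresponding entries of $P_k$ and $P_t$ differ by a factor of at most $e^{\eta_t}$. Applying this to the sum and to its normalizer proves the second claim.

The third claim is trivial for $t\le N$, where $\epsilon_t\ge1$. For $t>N$, let $\nu_k$ be the law of $s_k$ given $\mathcal F_{t-N}$. For $t-N\le k<t$, the first claim implies $\|\pi_k(\cdot|s)-\pi_t(\cdot|s)\|_1\le2\eta_t$. Hence

$$
\|\nu_{k+1}-d_t\|_1\le\|\nu_k(P_k-P_t)\|_1+\|(\nu_k-d_t)P_t\|_1\le2\eta_t+e^{-1/\tau}\|\nu_k-d_t\|_1.
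$$

Iterating $N$ times and using $1/(1-e^{-1/\tau})\le2\tau$ gives $\|q_t-d_t\|_1\le2\epsilon_t$. Each coordinate of a difference of distributions is at most half its $L_1$ norm in absolute value. ∎

**Reduction to single states.** Define the vectors $c_t=\langle\pi_t,\ell_t\rangle+\kappa\psi_{\pi_t}$ and

$$
V_t=\sum_{k=0}^{N-1}P_t\cdots P_{t+k-1}c_{t+k},\qquad
u_t=P_{t+1}\cdots P_{t+N-1}c_{t+N},\qquad
Q_t=\ell_t+p(V_{t+1}-u_t),
$$

where an empty product is the identity. Both $V_t$ and $Q_t$ take values in $[0,W]$, and $V_t=\langle\pi_t,Q_t\rangle+\kappa\psi_{\pi_t}$.

The entry $Q_t(s,a)$ is the mean of $G_t$ given $\mathcal F_{t-N}$ and $(s_t,a_t)=(s,a)$. Consequently,

$$
\mathbb E\big[(Y_t-X_t)(s,a)\mid\mathcal F_{t-N}\big]=q_t(s)\pi_t(a|s)\,(Q_t-X_t)(s,a).\tag{8}
$$

Let

$$
g_t=\langle\pi_t-\pi^*,Q_t\rangle+\kappa\psi_{\pi_t}-\kappa\psi_{\pi^*},\qquad
\rho_t^*=d^*\cdot\big(\langle\pi^*,\ell_t\rangle+\kappa\psi_{\pi^*}\big).
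$$

Stationarity of $d^*$ gives

$$
d^*\cdot g_t=d^*\cdot(V_t-V_{t+1})+d^*\cdot u_t-\rho_t^*.
$$

By Assumption 1, any two entries of $u_t$ differ by at most $\lambda e^{-(N-1)/\tau}\le\lambda/T$. Also $\mathbb Eu_t(s_{t+1})=\mathbb EC_{t+N}$. Summing over $t$, we obtain

$$
\mathbb E\sum_{t=1}^TC_{t+N}-\sum_{t=1}^T\rho_t^*\le\mathbb E\sum_{t=1}^Td^*\cdot g_t+W+\lambda.
$$

The first $N$ steps cost the agent at most $W$. By Assumption 1, the expected cost of $\pi^*$ is at least $\sum_{t\le T}\rho_t^*-2\lambda\tau$. Since $\lambda(1+2\tau)\le2W$,

$$
L(T)\le\max_s\mathbb E\sum_{t=1}^Tg_t(s)+4W.\tag{9}
$$

Fix $s$ and omit it from the notation. As in (4), we write

$$
g_t=\langle\pi_t,Q_t-X_t\rangle+\big(\langle\pi_t-\pi^*,X_t\rangle+\kappa\psi_{\pi_t}-\kappa\psi_{\pi^*}\big)+\langle\pi^*,X_t-Q_t\rangle.
$$

Proposition 8 and Assumption 2 also give

$$
\sum_{t=1}^T\Big|\frac{q_t}{d_t}-1\Big|\le\frac{2\tau B+1}{\zeta}\le\frac{3\tau B}{\zeta}.\tag{10}
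$$

**First term.** For an action $a$, let $Z_t=X_t(a)/d_t\in[0,W/\zeta]$. Proposition 8 gives $d_{t+2N}\le e^{\beta_t}d_t$, so $Z_{t+2N}\ge e^{-2\beta_t}Y_t(a)/d_t$. Therefore

$$
\frac{Y_t(a)-X_t(a)}{d_t}\le Z_{t+2N}-Z_t+\frac{2\beta_tW}{\zeta}.
$$

We sum over $t$ and $a$ and use (8):

$$
\mathbb E\sum_{t=1}^T\frac{q_t}{d_t}\langle\pi_t,Q_t-X_t\rangle\le\frac{|A|W}{\zeta}\big(2N+4|S|B\big)\le\frac{6|S||A|WB}{\zeta}.
$$

By (10), the first term contributes at most $(6|S||A|+3\tau)WB/\zeta$.

**Second term.** Lemma 4, applied with $t_0=0$ to the tables $X_{t-N}$, gives

$$
\sum_{t=1}^{T-N}\langle\pi_{t+N}-\pi^*,X_t\rangle+\kappa\sum_{t=1}^T(\psi_{\pi_t}-\psi_{\pi^*})\le0.
$$

Since $\pi_{t+N}\ge e^{-\eta_t}\pi_t$, we have $\langle\pi_t-\pi_{t+N},X_t\rangle\le W\eta_t$. There are at most $N$ indices $t>T-N$, and each has $\langle\pi_t-\pi^*,X_t\rangle\le W$. The second term thus contributes at most $W(B+N)\le2WB$.

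**Third term.** For an action $a$, let $Z'_t=X_t(a)/(d_t\pi_t(a))\ge0$. Proposition 8 gives $d_{t+2N}\pi_{t+2N}(a)\ge e^{-\beta_t}d_t\pi_t(a)$. Hence

$$
Z'_{t+2N}-Z'_t\le\frac{Y_t(a)-X_t(a)}{d_t\pi_t(a)}.
$$

The sum of the left-hand side over $t\le T$ is nonnegative, because $Z'_t=0$ for $t\le2N$. By (8),

$$
\mathbb E\sum_{t=1}^T\frac{q_t}{d_t}\big(X_t(a)-Q_t(a)\big)\le0.
$$

We average over $a\sim\pi^*$ and use (10). The third term contributes at most $3\tau WB/\zeta$.

Finally, we insert the three bounds into (9). Using $4W\le2WB$, $\zeta\le1$ and $|S||A|+\tau\ge3$, we get

$$
L(T)\le\frac{WB}{\zeta}\big(6|S||A|+6\tau+4\big)\le\frac{8WB(|S||A|+\tau)}{\zeta}.
$$

Since $WB=4\lambda^2N^3(1+\ln T)/\kappa$, this is the stated bound. ∎
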